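\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cC}{\mathcal{C}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{An Elementary Approach to Sparsity and Sparse Stability\\
in Infinite-Width Shallow Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
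\maketitle

\begin{abstract}
\noindent
In this paper, we give a short proof of the results of Del Grande, Brune and Carioni on shallow ReLU networks of infinite width trained with a total variation penalty. These results state that all minimizers are finite sums of Dirac deltas, that under a non-degeneracy condition the number of deltas is unaffected by small noise and regularization, and that locations and amplitudes converge at a linear rate. We use the fact that each location is a linear function of the dual variable. The amplitudes then solve a linear system, and the rate follows by taking the scalar product of this system with a single vector. The implicit function theorem, local charts and the weak* convergence of minimizers are not needed. The argument also proves more: the rate holds without a rank condition on derivatives, and it extends to deltas on the boundaries of the activation regions.
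\end{abstract}

\section{Introduction}

A shallow network with activation $\sigma(z)=\max\{0,z\}$ is a finite sum $\sum_i c^i\sigma(\langle w^i,x\rangle)$, where a bias can be included by appending a constant coordinate to the input. Normalizing the hidden weights and replacing the sum by an integral, as in \cite{Bach}, gives the infinite-width model
\[
F_\mu(x)=\int_{\Sph}\sigma(\langle w,x\rangle)\,d\mu(w),
\]
parametrized by a finite signed measure $\mu\in M(\Sph)$. Fix inputs $x^1,\dots,x^n\in\R^d\setminus\{0\}$ and write $K\mu=(F_\mu(x^j))_{j=1}^n$. Clean labels $y_0\in\R^n$ lead to the interpolation problem
\begin{equation}\label{P0}
\min_{\mu\in M(\Sph)}\|\mu\|_{\TV}\quad\text{subject to}\quad K\mu=y_0,
\tag{$\mathcal P_0(y_0)$}
\end{equation}
which we assume feasible whenever it is mentioned. Noisy labels $y_\zeta=y_0+\zeta$ and a parameter $\lambda>0$ lead to the training problem
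\begin{equation}\label{Pl}
\min_{\mu\in M(\Sph)}\frac12\|K\mu-y_\zeta\|^2+\lambda\|\mu\|_{\TV}.
\tag{$\mathcal P_\lambda(y_\zeta)$}
\end{equation}
Here $\|\cdot\|_{\TV}$ is the total variation norm and $\|\cdot\|$ is the Euclidean norm. We are concerned with whether every minimizer is a finite network, and with how this network depends on $(\lambda,\zeta)$.

\subsection{Sparsity and its stability: state of the art and the group Lasso}

Representer theorems \cite{Boyer,BC} provide one minimizer with at most $n$ atoms. De Dios and Bruna \cite{dDB} showed that all minimizers are finitely supported. They cut the weight space along the hyperplanes orthogonal to the data, as in \cite{Maennel}, and observed that merging neurons within a cell lowers the cost.

Del Grande, Brune and Carioni \cite{DBC} studied the problem through dual certificates, following the super-resolution theory of Duval and Peyr\'e \cite{DP}. They call the open cells \emph{dual regions}, and their main result has three parts.
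\begin{itemize}
\item[(A)] \emph{Sparsity} \cite[Theorem 3.10, Lemma 3.11]{DBC}. All minimizers of both problems are finite sums of Dirac deltas. The locations are determined by the dual variable, and their number is bounded in terms of the hyperplane arrangement.
\item[(B)] \emph{Exact support recovery} \cite[Proposition 4.5]{DBC}. Suppose that a solution of \ref{P0} with $N$ atoms satisfies conditions of localization, linear independence and non-degeneracy. For small $\lambda$ and $\|\zeta\|/\lambda$, the solutions of \ref{Pl} then have $N$ atoms with the same signs, and their locations and amplitudes converge as $\lambda\to0$.
\item[(C)] \emph{Uniqueness and rates} \cite[Theorem 4.7]{DBC}. Suppose in addition that the atoms lie inside dual regions and that a matrix of features and their derivatives has rank $Nd$. Then the solution of \ref{Pl} is unique and the errors are $O(\lambda)$.
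\end{itemize}
Their proof of (B) confines the support to small balls, excludes pairs of atoms in one ball, and uses weak* convergence of minimizers to exclude empty balls. Their proof of (C) writes the optimality system in charts and tangent frames and applies the implicit function theorem. We know of no other proof of (B) or (C).

A related line of work starts from the observation of Pilanci and Ergen \cite{PE} that, in the variables $c^iw^i$, training becomes a group Lasso with cone constraints. Mishkin and Pilanci \cite{MP} describe its solutions through dual variables and characterize uniqueness by linear independence. For the unconstrained group Lasso, Poon and Peyr\'e \cite[Proposition 1, Theorem 1]{PP} prove support recovery and differentiable dependence on the parameters without injectivity on the active groups. The sensitivity results of both papers rely on the implicit function theorem, and in \cite{PP} one must also control the inverse of a Jacobian that may degenerate as $\lambda\to0$. Linear rates without injectivity are obtained by second-order variational analysis in \cite{NPV}.

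\subsection{Contributions of the paper}

We prove (A) in Theorem \ref{thm:sparse}, and we prove (B) and (C) together in Proposition \ref{prop:support} and Theorem \ref{thm:rate}. None of the results discussed above is used.

The stability argument has three steps. First, non-degeneracy keeps the atoms in their original faces of the arrangement, so that $w^i=B_ip$, where $p$ is the dual variable and the matrices $B_i$ are fixed. Second, the relation between $p$ and the residual becomes
\[
\sum_{i=1}^N B_i^\top\big(c^iw^i-c_0^iw_0^i\big)=\zeta-\lambda p,
\]
which determines the amplitudes and shows that they are positive. Third, we take the scalar product of this equation with the shortest vector $h$ such that $B_ih=w^i-w_0^i$ for all $i$. The left-hand side turns into a weighted sum of the squared location errors, and the Cauchy--Schwarz inequality gives the rate.

The third step is the main simplification. It replaces the whole implicit function argument and needs neither of the additional hypotheses of (C). In particular, it applies when $N\le n<Nd$, where the rank condition cannot hold.

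Several ingredients are borrowed, although we prove all of them. Section \ref{sec:prelim} is standard \cite{DP}. Lemma \ref{lem:contact}(a) is a dual form of the merging argument of \cite{dDB}, and Lemma \ref{lem:contact}(b) is the location formula of \cite[Lemma 3.7]{DBC} with its redundant normalization removed. The first step above is an active set identification in the spirit of \cite{HL}. The second follows the proof of \cite[Proposition 1]{PP}. The sum of squares in the third is a symmetric Bregman distance, a familiar tool for error estimates \cite{BO}.

\section{Notations and preliminaries}\label{sec:prelim}

Both problems have solutions, by weak* compactness of balls in $M(\Sph)$. For $w\in\R^d$ and $p\in\R^n$ we set
\[
\phi(w)=\big(\sigma(\langle w,x^j\rangle)\big)_{j=1}^n,\qquad \eta_p(w)=\langle p,\phi(w)\rangle,
\]
so that $K\mu=\int\phi\,d\mu$. The dual constraint set is the closed convex set
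\[
\cC=\{p\in\R^n:\ |\eta_p(w)|\le\|w\|\ \text{ for all }w\in\R^d\}.
\]
A \emph{contact point} of $p\in\cC$ is a point $w\in\Sph$ with $|\eta_p(w)|=1$, and its \emph{sign} is $\eta_p(w)$. We denote the set of contact points by $E(p)$.

\subsection{Duality and optimality conditions}

For $p\in\cC$ and $\mu\in M(\Sph)$ we have
\begin{equation}\label{eq:weak}
\langle p,K\mu\rangle=\int\eta_p\,d\mu\le\|\mu\|_{\TV}.
\end{equation}
When equality holds we say that $p$ \emph{certifies} $\mu$, or that $\eta_p$ is a dual certificate for $\mu$. This happens exactly when the positive and negative parts of $\mu$ are concentrated on the contact points of sign $+1$ and $-1$, respectively.

\begin{lemma}\label{lem:dual}
The following statements hold.
\begin{itemize}
\item[(a)] The function $\langle y_0,\cdot\rangle$ attains its maximum on $\cC$, and every maximizer certifies every solution of \ref{P0}.
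\item[(b)] Let $p_{\lambda,\zeta}$ be the projection of $y_\zeta/\lambda$ onto $\cC$. Every solution $\mu$ of \ref{Pl} is certified by $p_{\lambda,\zeta}$ and satisfies $K\mu=y_\zeta-\lambda p_{\lambda,\zeta}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $\rho(y)=\min\{\|\mu\|_{\TV}:K\mu=y\}$ is a seminorm on the range of $K$. By the Hahn--Banach theorem there is $p\in\R^n$ with $\langle p,\cdot\rangle\le\rho$ on this range and equality at $y_0$. Since $\rho(\pm\phi(w))\le1$ for $w\in\Sph$, we have $p\in\cC$. By \eqref{eq:weak}, the maximum is attained at $p$ and equals $\rho(y_0)$, which gives both claims.

(b) Put $p=(y_\zeta-K\mu)/\lambda$. Comparing $\mu$ with $\mu+t(\nu-\mu)$, using convexity of the norm and letting $t\downarrow0$, we get
\[
\langle p,K(\nu-\mu)\rangle\le\|\nu\|_{\TV}-\|\mu\|_{\TV}\qquad\text{for all }\nu\in M(\Sph).
\]
The choices $\nu=\mu\pm\delta_w$ show that $p\in\cC$, and $\nu=0$ shows that $p$ certifies $\mu$. Hence, by \eqref{eq:weak},
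\begin{equation}\label{eq:vi}
\langle y_\zeta-\lambda p,\,q-p\rangle=\langle K\mu,q\rangle-\|\mu\|_{\TV}\le0\qquad\text{for all }q\in\cC.
\end{equation}
This inequality characterizes the projection, so $p=p_{\lambda,\zeta}$.
\end{proof}

The maximizers in (a) form a closed convex set. We write $p_0$ for its unique element of least norm, so that $\eta_{p_0}$ is the \emph{minimal-norm dual certificate}. As in \cite{DP}, the low noise regime is described by
\[
N_{\alpha,\lambda_0}=\{(\lambda,\zeta):\ 0<\lambda\le\lambda_0,\ \|\zeta\|\le\alpha\lambda\}.
\]

\begin{lemma}\label{lem:conv}
For every $\delta>0$ there are $\alpha,\lambda_0>0$ such that $\|p_{\lambda,\zeta}-p_0\|\le\delta$ on $N_{\alpha,\lambda_0}$.
\end{lemma}

\begin{proof}
It suffices to show that $p=p_{\lambda,\zeta}$ tends to $p_0$ along every sequence with $\lambda\to0$ and $\zeta/\lambda\to0$. The maximality of $p_0$ and \eqref{eq:vi} with $q=p_0$ give
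\[
0\le\langle y_0,p_0-p\rangle\le\lambda\,\langle p-\zeta/\lambda,\,p_0-p\rangle .
\]
In particular $\|p\|^2\le\langle p,p_0\rangle+\langle\zeta/\lambda,p-p_0\rangle$, so $p$ stays bounded. Any cluster point $\bar p\in\cC$ satisfies $\langle y_0,p_0-\bar p\rangle=0$ and $\|\bar p\|^2\le\langle\bar p,p_0\rangle$. It is therefore a maximizer of norm at most $\|p_0\|$, that is, $\bar p=p_0$.
\end{proof}

\section{Dual regions and sparsity of the minimizers}

\subsection{Dual regions and strata}

\begin{definition}[Strata]
A \emph{stratum} is a non-empty set of the form
\[
S=\{w\in\R^d:\ \operatorname{sign}\langle w,x^j\rangle=\tau_j\text{ for all }j\},\qquad\tau\in\{-1,0,1\}^n.
\]
It is a \emph{dual region} if no $\tau_j$ is zero.
\end{definition}

The strata are finitely many convex cones that partition $\R^d$. Each $S$ is relatively open in the subspace $L_S=\{w:\langle w,x^j\rangle=0\text{ whenever }\tau_j=0\}$. Let $P_S$ be the orthogonal projection onto $L_S$, and define the matrix $Z_S\in\R^{d\times n}$ by
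\[
Z_Sp=P_S\sum_{j:\,\tau_j=1}p^jx^j .
\]
On the closure $\overline S$, the $j$-th entry of $\phi(w)$ is $\langle w,x^j\rangle$ if $\tau_j=1$ and zero otherwise. Thus
\begin{equation}\label{eq:linear}
\phi(w)=Z_S^\top w\quad\text{and}\quad\eta_p(w)=\langle Z_Sp,w\rangle\qquad\text{for }w\in\overline S.
\end{equation}

\subsection{Location and number of the Dirac deltas}

The following lemma contains all the geometry of the certificate that we need.

\begin{lemma}\label{lem:contact}
Let $p\in\cC$ and let $S$ be a stratum.
\begin{itemize}
\item[(a)] The closure $\overline S$ contains at most one contact point of each sign.
\item[(b)] If $w\in S$ is a contact point of sign $s$, then $w=sZ_Sp$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $u,v\in\overline S$ are contact points of sign $s$, then \eqref{eq:linear} gives $2=s\eta_p(u+v)\le\|u+v\|$. As $u$ and $v$ are unit vectors, $u=v$.

(b) The function $v\mapsto\|v\|-s\langle Z_Sp,v\rangle$ is non-negative on $S$ and vanishes at $w$. Since $S$ is open in $L_S$, its gradient in $L_S$ at $w$, which is $w-sZ_Sp$, is zero.
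\end{proof}

\begin{theorem}[Sparsity]\label{thm:sparse}
Let $\Xi$ be the number of dual regions. Every $p\in\cC$ has at most $\Xi$ contact points. In particular, let $p$ be any maximizer in Lemma \ref{lem:dual}(a), respectively $p=p_{\lambda,\zeta}$. Then every solution of \ref{P0}, respectively \ref{Pl}, is supported in $E(p)$ and has the form
\[
\mu=\sum_{i=1}^Nc^is^i\delta_{w^i},\qquad N\le\Xi,\quad c^i>0,\quad s^i=\eta_p(w^i),\quad w^i=s^iZ_{S_i}p,
\]
where $S_i$ is the stratum containing $w^i$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:contact}(a), the closure of a dual region contains at most two contact points. Let each region share a unit weight equally among the contact points in its closure, if there are any. It is enough to show that every contact point $w$ receives a total weight of at least one.

If $w$ lies in a region $R$, then $|\eta_p(v)|=|\langle w,v\rangle|$ on $\overline R$ by Lemma \ref{lem:contact}(b). Since $-w\notin\overline R$, the point $w$ is the only contact point in $\overline R$ and receives the whole weight of $R$. Otherwise $\langle w,x^j\rangle=0$ for some $j$. Choose $v$ orthogonal to none of the inputs. For all small $t>0$, the points $w+tv$ and $w-tv$ lie in two fixed regions, whose $j$-th signs differ. Each of these regions gives $w$ at least $1/2$.

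The description of the solutions follows from Lemma \ref{lem:dual} and Lemma \ref{lem:contact}(b).
\end{proof}

\begin{remark}
This proves (A). The bound in \cite[Lemma 3.11]{DBC} is a maximum over codimensions $k$ whose term $k=0$ is the number of dual regions, so our bound is at least as strong. For an estimate in terms of $n$ and $d$ only, recall that $n$ hyperplanes through the origin of $\R^d$ determine at most $2\sum_{k=0}^{d-1}\binom{n-1}{k}$ regions \cite{Cover}. The projection $P_S$ appears in \cite[Lemma 3.7]{DBC} but is omitted from the statement of \cite[Theorem 3.10]{DBC}. The example in Section \ref{sec:example} shows that it has to be included.
\end{remark}

The uniqueness results \cite[Theorems 3.18 and 3.19]{DBC} also follow.

\begin{corollary}[Uniqueness]
In either case of Theorem \ref{thm:sparse}, the solution is unique if the vectors $\phi(w)$, $w\in E(p)$, are linearly independent.
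\end{corollary}

\begin{proof}
All solutions are supported in $E(p)$ and have the same image under $K$.
\end{proof}

\section{Sparse stability under noise and regularization}

Throughout this section we fix a solution
\[
\mu_0=\sum_{i=1}^Nc_0^is^i\delta_{w_0^i},\qquad N\ge1,\quad c_0^i>0,\quad s^i\in\{-1,1\},
\]
of \ref{P0} with distinct locations. Let $S_i$ be the stratum containing $w_0^i$ and put $B_i=s^iZ_{S_i}$. Since $p_0$ certifies $\mu_0$, we have $\eta_{p_0}(w_0^i)=s^i$. Lemma \ref{lem:contact}(b) and \eqref{eq:linear} then give
\begin{equation}\label{eq:B}
w_0^i=B_ip_0,\qquad K(s^i\delta_u)=B_i^\top u\quad\text{for }u\in S_i\cap\Sph .
\end{equation}

\begin{assumption}\label{ass}
We require the following of $\mu_0$.
\begin{itemize}
\item[(LC)] $E(p_0)=\{w_0^1,\dots,w_0^N\}$.
\item[(LI)] The vectors $K\delta_{w_0^1},\dots,K\delta_{w_0^N}$ are linearly independent.
\item[(ND$'$)] For each $i$, the only stratum $S$ with $w_0^i\in\overline S$ and $Z_Sp_0=s^iw_0^i$ is $S_i$.
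\end{itemize}
\end{assumption}

\begin{remark}\label{rem:ass}
The hypotheses of (B), as well as those of (C), imply Assumption \ref{ass}. Indeed, (LC) and (LI) are assumed in both. If $w_0^i$ lies in a dual region, then it belongs to the closure of no other stratum, and (ND$'$) is automatic for this $i$. At every other atom, condition (ND) of \cite[Assumption 4.4]{DBC} asks that the non-zero vectors $Z_Sp_0$ have pairwise distinct directions, as $S$ ranges over the strata whose sign vectors agree with the non-zero signs of $S_i$. This family includes all $S$ with $w_0^i\in\overline S$, and $Z_{S_i}p_0=s^iw_0^i\neq0$. Hence (ND) implies (ND$'$).
\end{remark}

We first show that contact points cannot move to a new stratum.

\begin{lemma}\label{lem:stay}
Under \emph{(LC)} and \emph{(ND$'$)} there is $\delta>0$ with the following property. If $p\in\cC$ and $\|p-p_0\|\le\delta$, then for each contact point $u$ of $p$ there is $i$ such that $u\in S_i$ and $u$ has sign $s^i$. In particular $u=B_ip$.
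\end{lemma}

\begin{proof}
Suppose not. As there are finitely many strata, we find $p_k\to p_0$ in $\cC$ with contact points $u_k$ in a fixed stratum $S$ and of a fixed sign $s$, where $(S,s)\ne(S_i,s^i)$ for all $i$. By Lemma \ref{lem:contact}(b),
\[
u_k=sZ_Sp_k\longrightarrow\bar u:=sZ_Sp_0 .
\]
The limit is a unit vector in $\overline S$ with $\eta_{p_0}(\bar u)=s$. By (LC), $\bar u=w_0^i$ and $s=s^i$ for some $i$. Then (ND$'$) gives $S=S_i$, a contradiction. The last claim is Lemma \ref{lem:contact}(b).
\end{proof}

\begin{proposition}[Exact support recovery]\label{prop:support}
Under Assumption \ref{ass} there are $\alpha,\lambda_0>0$ such that, for every $(\lambda,\zeta)\in N_{\alpha,\lambda_0}$, problem \ref{Pl} has exactly one solution. It has the form
\[
\mu_{\lambda,\zeta}=\sum_{i=1}^Nc^i_{\lambda,\zeta}\,s^i\,\delta_{w^i_{\lambda,\zeta}},\qquad c^i_{\lambda,\zeta}>0,
\]
where the points $w^i_{\lambda,\zeta}=B_ip_{\lambda,\zeta}\in S_i\cap\Sph$ are distinct and $\eta_{p_{\lambda,\zeta}}(w^i_{\lambda,\zeta})=s^i$.
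\end{proposition}

\begin{proof}
Write $p=p_{\lambda,\zeta}$, $w^i=B_ip$ and $r=\zeta-\lambda p$. We collect the vectors $w^i$ and $w_0^i$ into $w,w_0\in\R^{Nd}$. By Lemma \ref{lem:conv}, taking $\alpha$ and $\lambda_0$ small makes $\|p-p_0\|$, and hence $\|w-w_0\|$ and $\|r\|$, uniformly as small as we wish. We may thus assume that Lemma \ref{lem:stay} applies, that $\|p-p_0\|\le1$, that the $w^i$ are distinct, and that for a fixed $\gamma>0$
\begin{equation}\label{eq:gamma}
\Big\|\sum_{i=1}^Na^iB_i^\top w^i\Big\|\ge\gamma\|a\|\qquad\text{for all }a\in\R^N.
\end{equation}
The last requirement can be met because the vectors $B_i^\top w_0^i=s^iK\delta_{w_0^i}$ are linearly independent.

Let $\mu$ be any solution. It is certified by $p$, so Lemma \ref{lem:stay} gives numbers $c^1,\dots,c^N\ge0$ such that $\mu=\sum_{i:\,c^i>0}c^is^i\delta_{w^i}$, where each $w^i$ with $c^i>0$ is a contact point of sign $s^i$ in $S_i$. Lemma \ref{lem:dual}(b) says that $K\mu-K\mu_0=r$, which by \eqref{eq:B} reads
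\begin{equation}\label{eq:main}
\sum_{i=1}^NB_i^\top\big(c^iw^i-c_0^iw_0^i\big)=r .
\end{equation}
Neither $w$ nor $r$ depends on the choice of $\mu$. By \eqref{eq:gamma}, this equation determines $c$, so $\mu$ is unique. Writing $c^iw^i-c_0^iw_0^i=(c^i-c_0^i)w^i+c_0^i(w^i-w_0^i)$ and using \eqref{eq:gamma} again, we obtain
\begin{equation}\label{eq:amp}
\gamma\|c-c_0\|\le\|r\|+\beta\|w-w_0\|,\qquad\beta:=\sum_{i=1}^Nc_0^i\|B_i\|,
\end{equation}
where $\|B_i\|$ is the operator norm. After decreasing $\alpha$ and $\lambda_0$, the right-hand side is less than $\gamma\min_ic_0^i$. Then every $c^i$ is positive, which completes the proof.
\end{proof}

\subsection{Rates of convergence}

We now know that all the $w^i$ are unit vectors. With this information, equation \eqref{eq:main} also yields the rates.

\begin{theorem}[Linear rates]\label{thm:rate}
Let Assumption \ref{ass} hold and let $\alpha,\lambda_0$ be as chosen in Proposition \ref{prop:support}. There is $C>0$ such that, for all $(\lambda,\zeta)\in N_{\alpha,\lambda_0}$ and all $i$,
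\[
|c^i_{\lambda,\zeta}-c_0^i|+\|w^i_{\lambda,\zeta}-w_0^i\|\le C(\lambda+\|\zeta\|)\le C(1+\alpha)\lambda .
\]
\end{theorem}

\begin{proof}
We keep the notation of the previous proof. Let $B\in\R^{Nd\times n}$ be obtained by stacking $B_1,\dots,B_N$. It is non-zero because $Bp_0=w_0$, and we denote its smallest non-zero singular value by $\kappa$. The orthogonal projection $h$ of $p-p_0$ onto $(\ker B)^\perp$ satisfies
\[
Bh=w-w_0,\qquad\kappa\|h\|\le\|w-w_0\| .
\]
For unit vectors $u,v$ and real numbers $a,b$ we have
\[
\langle au-bv,u-v\rangle=(a+b)(1-\langle u,v\rangle)=\frac{a+b}{2}\|u-v\|^2 .
\]
Taking the scalar product of \eqref{eq:main} with $h$ therefore gives
\[
\sum_{i=1}^N\frac{c^i+c_0^i}{2}\,\|w^i-w_0^i\|^2=\langle r,h\rangle\le\frac{\|r\|}{\kappa}\,\|w-w_0\| .
\]
Since $c^i>0$, it follows that
\[
\|w-w_0\|\le\frac{2\|r\|}{\kappa\,\min_ic_0^i}.
\]
By \eqref{eq:amp}, $\|c-c_0\|$ is also at most a constant times $\|r\|$. Finally, $\|r\|\le\|\zeta\|+\lambda(\|p_0\|+1)$.
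\end{proof}

In view of Remark \ref{rem:ass}, Proposition \ref{prop:support} and Theorem \ref{thm:rate} prove both (B) and (C). They show that the conclusions of (C) already hold under the hypotheses of (B), with each atom remaining in its own stratum.

\section{An explicit example}\label{sec:example}

We close with a case covered by Theorem \ref{thm:rate} in which both additional hypotheses of (C) fail. Let $d=n=2$, $x^1=(0,1)$ and $x^2=(1,1)$. Take $y_0=K\mu_0$, where
\[
\mu_0=\delta_{w_0^1}-\delta_{w_0^2},\qquad w_0^1=(1,0),\qquad w_0^2=\tfrac1{\sqrt2}(-1,1).
\]
Both atoms lie on boundaries of dual regions, and $n<Nd$.

Since $\phi(w_0^1)=(0,1)$ and $\phi(w_0^2)=(1/\sqrt2,0)$, condition (LI) holds, and the only vector that can certify $\mu_0$ is $p=(-\sqrt2,1)$. We compute
\[
\eta_p(\cos\theta,\sin\theta)=
\begin{cases}
\cos\theta+\sin\theta, & -\pi/4\le\theta\le0,\\
\cos(\theta+\pi/8)/\cos(\pi/8), & 0\le\theta\le3\pi/4,\\
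-\sqrt2\sin\theta, & 3\pi/4\le\theta\le\pi,
\end{cases}
\]
and $\eta_p$ vanishes on the rest of the circle. On the three arcs this function is strictly monotone, going from $0$ to $1$, from $1$ to $-1$, and from $-1$ to $0$. Hence $p\in\cC$, the measure $\mu_0$ solves \ref{P0} by \eqref{eq:weak}, $p_0=p$, and (LC) holds.

On the three corresponding regions, the vectors $Z_Sp_0$ are
\[
(1,1),\qquad(1,1-\sqrt2),\qquad(0,-\sqrt2).
\]
None of them is parallel to $w_0^1$ or $w_0^2$, so (ND$'$) holds. They are also all the non-zero partial sums of $p_0^1x^1$ and $p_0^2x^2$, which shows that the projection in the location formula cannot be dropped.

The strata $S_1$ and $S_2$ are rays. By Proposition \ref{prop:support}, the atoms therefore do not move for $(\lambda,\zeta)\in N_{\alpha,\lambda_0}$, and consequently $p_{\lambda,\zeta}=p_0$. With $\zeta=(\zeta_1,\zeta_2)$, equation \eqref{eq:main} gives
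\[
\mu_{\lambda,\zeta}=(1-\lambda+\zeta_2)\,\delta_{w_0^1}-(1-2\lambda-\sqrt2\,\zeta_1)\,\delta_{w_0^2}.
\]
Thus the linear order in Theorem \ref{thm:rate} cannot be improved.

\end{document}
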